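\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,tabularx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Com}{\mathrm{Com}}
\newcommand{\Blk}{\mathrm{Blk}}
\newcommand{\fo}{\mathrm{fo}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Aff}{\mathbb A}
\newcommand{\HQ}{\mathrm{H10}(\mathbb Q)}

\title{The Fan-Out of Counting Languages and\\ Hilbert's Tenth Problem over the Rationals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least fan-out of a multiple context-free grammar for a language
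defined by letter counts. The counts must satisfy one of finitely many systems
of homogeneous linear inequalities. The letters occur either in any order or in
consecutive blocks.

From an integer polynomial we compute a language of each kind that is
context-free if and only if the polynomial has a rational zero. Two classical
problems are therefore at least as hard as Hilbert's tenth problem over the
rationals: the stratifiability problem posed by Ginsburg and Spanier in 1966,
and the problem of deciding whether the commutative closure of a regular
language is context-free. For block languages the same hardness holds at every
fixed fan-out bound. These results are computable reductions; we do not prove
undecidability.

The construction also gives a commutative context-free language over four
letters that no nondeterministic one-counter automaton accepts. In contrast, if
a commutative language of the above form is substitutable under a finite-monoid
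observation, its fan-out can be computed by linear algebra.
\end{abstract}

\section{Introduction}

Multiple context-free grammars derive tuples of strings, and the largest tuple
size, the fan-out, stratifies their languages \cite{Seki}. Distributional
learners for these grammars receive a fan-out bound as a parameter
\cite{Yoshinaka,Kuriyama}. Kuriyama's learner \cite{Kuriyama} rests on two
promises: the target is substitutable under a finite observation, and it has a
grammar of the supplied fan-out. Its principal examples are counting languages,
such as \(\{a^nb^nc^n:n\ge1\}\) and its commutative closure. For these, one
general proposition gives the first promise. The second is established by
supplying a grammar for each language.

This paper asks about the second promise: \emph{can the fan-out of a counting
language be computed from the conditions that define it?}

At fan-out one the question is old. Ginsburg and Spanier characterized the
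context-free subsets of \(c_1^*\cdots c_m^*\) and asked whether their condition
can be decided for a given semilinear set \cite{GS,Ginsburg}; see also
\cite{IS,LPS}. For free word order, the corresponding questions are which
commutative languages are context-free, and whether one counter suffices for
all of them \cite{Latteux,ABBN,BBL,BB}.

\paragraph{Main results: three kinds of counting languages.}
Write \(\HQ\) for the problem of deciding whether a multivariate integer
polynomial has a rational zero; see \cite{Poonen}. A \emph{polyhedral} condition
on letter counts is a finite disjunction of systems of non-strict homogeneous
linear inequalities with integer coefficients. Table~\ref{tab} summarizes the
results.

\begin{table}[t]
\centering\small
\caption{Fan-out of languages defined by polyhedral conditions.}\label{tab}
\begin{tabularx}{\textwidth}{llX}
\hline
Word order & Promise & Result\\
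\hline
free & finite observation & the fan-out is computable\\
free & none & deciding fan-out one is \(\HQ\)-hard; fan-out one does not imply one counter\\
blocks & none & deciding fan-out at most \(f\) is \(\HQ\)-hard for each \(f\ge1\)\\
\hline
\end{tabularx}
\end{table}

\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{Context-freeness encodes rational points.}
There are computable many-one reductions from \(\HQ\) to context-freeness of
polyhedral commutative languages and of polyhedral block languages
(Theorem~\ref{thm:main}). An algorithm for the problem of Ginsburg and Spanier
would thus decide \(\HQ\) (Corollary~\ref{cor:classical}). For block languages
the reduction extends to every fan-out bound (Theorem~\ref{thm:allf}).

\item \textbf{One counter is not enough.}
Some commutative context-free language over four letters is not a one-counter
language, even when zero tests and empty moves are allowed
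(Theorem~\ref{thm:counter}).

\item \textbf{A finite observation removes the difficulty.}
If a polyhedral commutative language is substitutable under some finite
observation, its fan-out is given by a codimension
(Proposition~\ref{prop:obs}). This is a short deduction from known results and
is included for contrast.
\end{enumerate}

\paragraph{Relation to earlier work.}
For block languages defined by a single polyhedron, context-freeness is
decidable \cite{LPS}. The difficulty comes from unions. A grammar for a union
may use a convex piece that does not appear in the given description, and the
vertices of that piece must be rational. We build a union in which such a piece
is needed and its vertices must solve a prescribed system of equations.
Section~\ref{sec:comparison} gives a fuller comparison and credits the borrowed
techniques.

\section{Preliminaries and the Target Class}

\subsection{Grammars, counters, and observations}

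In a \emph{multiple context-free grammar} (MCFG), a nonterminal of fan-out \(d\)
derives \(d\)-tuples of words. A rule \(X\to\rho(Y_1,\ldots,Y_k)\) forms the
components for \(X\) by concatenating terminals and components of the children,
using each child component at most once. The rank \(k\) is unrestricted. An
\(f\)-MCFL is a language with a grammar whose fan-outs are at most \(f\), and
\(\fo(L)\) is the least such \(f\ge1\). Thus \(\fo(L)=1\) means that \(L\) is
context-free.

Without increasing fan-out, we may assume that every nonterminal is useful and
every child component is used exactly once. The \(f\)-MCFLs are closed under
union and rational transductions \cite{Seki}. A \emph{sentence context} \(E\) is
a word with one named hole for each component of a tuple, and \(E[\vec u]\) is
the result of filling the holes.

\begin{definition}[One-counter automaton]
A \emph{one-counter automaton} is a nondeterministic finite automaton with a
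counter ranging over \(\N\). A transition reads at most one letter. It either
tests the counter for zero or adds \(-1\), \(0\), or \(1\) to it. An accepting
run starts and ends with counter zero.
\end{definition}

\begin{definition}[Substitutability under a finite observation]
Let \(h\) be a homomorphism from \(\Sigma^*\) to a finite monoid. A language
\(L\) is \emph{\(h\)-substitutable} if \(h(x)=h(y)\) and \(uxv,uyv\in L\) imply
that \(u'xv'\in L\Leftrightarrow u'yv'\in L\) for all \(u',v'\).%
\footnote{This is the arity-one part of the \((f,h)\)-tuple substitutability of
\cite{Kuriyama}, so it follows from that condition for every \(f\).}
\end{definition}

\subsection{Polyhedral counting languages}

Identify the letters of \(\Sigma\) with the unit vectors of \(\R^\Sigma\), and
let \(\Psi(w)\) be the vector of letter counts of \(w\). Put
\[
 \Aff:=\Bigl\{z\in\R^\Sigma:\sum_a z_a=1\Bigr\},\qquad
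 \Delta:=\Aff\cap\R_{\ge0}^\Sigma .
\]
For nonzero \(z\ge0\), let \([z]\in\Delta\) be its normalization. The
\emph{edges} of \(\Delta\) are the closed segments joining two letters. We write
\(\overline{xy}\) for the closed segment from \(x\) to \(y\). Interiors and open
sets are taken in \(\Aff\), or in its space of directions, unless another space
is named.

\begin{definition}[The target class]
A \emph{polyhedral set} is a nonempty finite union \(P\subseteq\Delta\) of
polytopes with rational vertices. Let \(\widehat P:=\R_{\ge0}P\), which is a
closed set. The \emph{commutative language} of \(P\) is
\(\Com(P):=\Psi^{-1}(\widehat P)\). If the letters are ordered as
\(c_1,\ldots,c_m\), the \emph{block language} of \(P\) is
\(\Blk(P):=\Com(P)\cap c_1^*\cdots c_m^*\).
\end{definition}

A \emph{linear set} has the form \(b+\sum_{g\in G}\N g\), where \(b\in\N^m\) and
the set of \emph{periods} \(G\subseteq\N^m\) is finite. A \emph{semilinear set}
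is a finite union of linear sets. The set \(G\) is \emph{stratified} if each
period has at most two nonzero coordinates and there are no \(g,g'\in G\) and
\(i<j<k<l\) with \(g_ig'_jg_kg'_l\ne0\).

\begin{theorem}[Ginsburg and Spanier \cite{GS,Ginsburg}]\label{thm:GS}
A language \(L\subseteq c_1^*\cdots c_m^*\), with the \(c_i\) distinct, is
context-free if and only if \(\Psi(L)\) is a finite union of linear sets, each
with a stratified set of periods.
\end{theorem}

\begin{remark}[Effectiveness]\label{rem:effective}
Several proofs below establish the existence of finitely many rational
polytopes and numbers with stated geometric properties. For a given candidate,
these properties form a first-order sentence about the ordered field \(\R\).
They are decidable by Tarski's theorem, so the objects can be found by
exhaustive search. We claim no complexity bound.
\end{remark}

\section{Examples}

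Two families have an easily understood fan-out. The first is the building block
of our construction. The second contains the commutative examples of
\cite{Kuriyama} that are defined by balance equations.

\begin{definition}[Slab]
A \emph{slab} is a set \(\{z\in\Delta:c_0\le\lambda(z)\le c_1\}\), where
\(\lambda\) is a rational linear form and \(c_0<c_1\) are rational.
\end{definition}

\begin{lemma}[Slabs need one counter]\label{lem:slab}
If \(T\) is a slab, then \(\Com(T)\) is a one-counter language, and hence
context-free.
\end{lemma}

\begin{proof}
Scale \(\lambda,c_0,c_1\) to be integral. On reading \(a\), add to a running
total any integer between \(\lambda(a)-c_1\) and \(\lambda(a)-c_0\). Keep the
sign of the total in the finite control. The totals attainable on \(w\) are all
integers between \(\lambda(\Psi(w))-c_1|w|\) and \(\lambda(\Psi(w))-c_0|w|\).
Zero is among them exactly when \(w\in\Com(T)\).
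\end{proof}

Let \(O_d\) be the set of words over \(d\) pairs of letters in which the two
letters of each pair occur equally often. Then \(\fo(O_d)=d\) for \(d\ge1\). The
upper bound is due to Gebhardt, Meunier, and Salvati \cite{GMS}, and the lower
bound to Nederhof \cite{Nederhof}.

\begin{proposition}[Fan-out under a finite observation]\label{prop:obs}
Let \(P\) be polyhedral, and suppose that \(\Com(P)\) is \(h\)-substitutable for
some finite observation \(h\). For each \(T\subseteq\Sigma\) that is the support
of a point of \(P\), let \(E_T\) be the linear span of the points of \(P\) with
support \(T\). Then
\[
 \fo(\Com(P))=\max\bigl\{1,\ \max_T\,(|T|-\dim E_T)\bigr\}.
\]
\end{proposition}

\begin{proof}
Let \(P_T\) be the set of rational points of \(\widehat P\) with support \(T\);
it spans \(E_T\). Choose \(N\) such that every \(h(a)^N\) is idempotent. If
\(x,y\in P_T\) have coordinates in \(N\N\), then the words \(\prod_a a^{x_a}\)
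and \(\prod_a a^{y_a}\) have the same observation and both lie in \(\Com(P)\).
They are therefore interchangeable in every context. By scaling,
\[
 u+x\in\widehat P\iff u+y\in\widehat P
 \qquad(x,y\in P_T,\ u\ge0\text{ rational}).
\]
Let \(z\ge0\) be rational with support \(T\), and let \(y\in P_T\). Then
\(z\ge\delta y\) for some rational \(\delta>0\). Exchanging \(\delta y\) for
\((1+\delta)y\) shows that \(z\in\widehat P\) if and only if
\(z+y\in\widehat P\).

If moreover \(z\in E_T\), then \(z+\sum_j y_j=\sum_i x_i\) for suitable
\(x_i,y_j\in P_T\), and so \(z\in\widehat P\). Taking closures gives
\(\widehat P=\bigcup_T(E_T\cap\R_{\ge0}^T)\).

Put \(d:=|T|-\dim E_T\), and choose a surjective homomorphism
\(\varphi:\Z^T\to\Z^d\) with kernel \(E_T\cap\Z^T\). The words over \(T\) with
\(\varphi(\Psi(w))=0\) form an inverse homomorphic image of \(O_d\), or a
regular language if \(d=0\). This proves the upper bound.

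The kernel contains a vector that is positive on \(T\), so
\(\varphi(\N^T)=\Z^d\). Let \(g\) send the letters of \(O_d\) to words over
\(T\) whose values are the unit vectors and their negatives. Fix
\(w_0\in\Com(P)\) with support \(T\). Then
\(O_d=\{v:w_0g(v)\in\Com(P)\}\), which proves the lower bound.
\end{proof}

\section{The Cancellation Automaton}

A counter gives each letter a single weight. A stack remembers which letter it
holds, so it can use a separate exchange rate for each pair of letters. These
rates will be our unknowns.

From now on \(\Sigma=A\uplus B\), with distinguished letters \(a_*\in A\) and
\(b_*\in B\).

\begin{definition}[Rate table]
A \emph{rate table} \(r\) assigns a rational number \(r_{ab}\in[\frac12,2]\) to
each pair \((a,b)\in A\times B\) other than \((a_*,b_*)\). Its polytope \(K(r)\)
is the convex hull of the points \([a+r_{ab}b]\), \([a_*+\frac12b_*]\), and
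\([a_*+2b_*]\). Put
\[
 U:=\{z\in\Delta:z_{a_*}>0.48,\ z_{b_*}>0.48\}.
\]
\end{definition}

Fix a rate table, a word \(w=w_1\cdots w_m\), and a real number
\(t\in[\frac12,2]\). Set \(r_{a_*b_*}:=t\). The \emph{cancellation process}
gives each position mass one and runs rounds \(q=1,\ldots,m\). Round \(q\)
visits \(p=q-1,\ldots,1\) in turn. Suppose that one of the positions \(p,q\)
carries \(a\in A\) and the other carries \(b\in B\). The process then removes
mass \(y\) from the \(a\)-position and mass \(r_{ab}y\) from the \(b\)-position,
with \(y\) as large as the remaining masses permit.

\begin{lemma}[Exact cancellation]\label{lem:cancel}
A positive amount is cancelled between \(p\) and \(q\) only when all positions
strictly between them have mass zero. If \([\Psi(w)]\in U\), then for some \(t\)
all final masses are zero.
\end{lemma}

\begin{proof}
By induction on \(q\), the positions up to \(q\) that have positive mass after
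round \(q\) carry only \(A\)-letters or only \(B\)-letters. Indeed, a letter
from the opposite side is either exhausted in its round or exhausts all earlier
positions. These are visited from right to left, which gives the first
statement.

Let \(D(t)\) be the final \(A\)-mass minus the final \(B\)-mass. Every step is
continuous in \(t\) and in the masses, so \(D\) is continuous. Measure masses as
fractions of \(m\). The unstarred letters have total mass below \(0.04\), so
they cancel less than \(0.08\) of the \(a_*\)-mass. At \(t=2\), cancelling the
rest of the \(a_*\)-mass would require more than \(0.8\) of \(b_*\)-mass, and
less than \(0.52\) is available. Hence some \(A\)-mass remains, and \(D(2)>0\).
Symmetrically, \(D(\frac12)<0\). At a zero of \(D\) all masses vanish, since at
most one side has mass left.
\end{proof}

\begin{proposition}[A context-free language between \(U\) and \(K(r)\)]
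\label{prop:pda}
For every rate table \(r\) there is a context-free language
\(L(r)\subseteq\Com(K(r))\) containing every word \(w\) with
\([\Psi(w)]\in U\). In particular, \(U\subseteq K(r)\).
\end{proposition}

\begin{proof}
Let \(G\) consist of \(2a_*+b_*\), \(a_*+2b_*\), and one positive multiple with
integer coordinates of each \(a+r_{ab}b\). Then \(G\) generates the convex cone
\(\widehat{K(r)}\).

The finite control of a pushdown automaton holds a vector \(e\in\Z^\Sigma\),
initially zero, with \(\|e\|_\infty\le R\). Reading or popping a letter adds it
to \(e\), and pushing a letter subtracts it. The automaton may also subtract an
element of \(G\). It accepts if the input is exhausted, the stack is empty, and
\(e\in\widehat{K(r)}\). In that case \(\Psi(w)\) is \(e\) plus a sum of elements
of \(G\), so \(w\in\Com(K(r))\).

Now let \([\Psi(w)]\in U\), and follow the process with the value \(t\) from
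Lemma~\ref{lem:cancel}. Express \(a_*+tb_*\) as a nonnegative combination of the
first two elements of \(G\). The mass cancelled so far is then
\(\sum_{g\in G}Y_g\,g\), where each \(Y_g\) is nondecreasing and grows by at
most one in a step. The automaton will have subtracted \(\lfloor Y_g\rfloor\)
copies of \(g\).

Call a position \emph{old} once its round has ended. For an old position \(p\)
of current mass \(\rho_p\), let \(s_p\) be the total mass of the positions
\(p'\le p\) with \(w_{p'}=w_p\). Mark \(p\) if
\(\lfloor s_p\rfloor>\lfloor s_p-\rho_p\rfloor\). The stack will hold the
letters at the marked positions, in order. The end of a round requires at most
one push. When an old position loses mass, all later old positions have mass
zero, so at most one pop is required.

For each letter, the number of marked positions is the integer part of its old
mass. Hence, between steps, \(e\) consists of the mass of the current position,
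the fractional parts of the old masses, and
\(\sum_g(Y_g-\lfloor Y_g\rfloor)g\). This is bounded independently of \(w\), and
each step takes at most three moves. A fixed \(R\) therefore suffices. At the
end the stack is empty and only the last sum remains, so the automaton accepts.

Thus all rational points of \(U\) lie in the closed set \(K(r)\), and
\(U\subseteq K(r)\).
\end{proof}

\section{Screens and Obstacles}

The language \(L(r)\) need not be commutative. To obtain a commutative language,
we add slabs that cover the rest of \(K(r)\). The slabs must not give a grammar
a new way to handle a chosen point \(x\in U\). A convex subset of \(P\) that
contains \(x\) and \(y\) also contains \(\overline{xy}\). We therefore leave a
gap on every unwanted segment from \(x\).

\begin{lemma}[Screening]\label{lem:screen}
Let \(K\subseteq\Delta\) be compact, and let \(x\in K\) be interior to
\(\Delta\). Let \(F\) be a finite union of closed segments in the boundary of
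\(\Delta\), disjoint from \(K\). Let \(T_1,\ldots,T_m\) be slabs not containing
\(x\). Then there is a finite union \(V\) of slabs such that
\[
 K\cap\bigcup_jT_j\subseteq V\subseteq\bigcup_jT_j,
 \qquad
 \overline{xy}\not\subseteq K\cup V\quad\text{for every }y\in F .
\]
\end{lemma}

\begin{proof}
A \emph{screen} is a finite union of closed segments, possibly degenerate, that
lies in \(\operatorname{int}\Delta\setminus K\) and meets \(\overline{xy}\) for
every \(y\in F\). For \(\rho<1\) close to one, \(x+\rho(F-x)\) is a screen.

We treat the slabs in turn. Suppose that \(V\) has been constructed for
\(T_1,\ldots,T_{j-1}\) and misses a screen \(S\). Then \(S\) is a compact subset
of the open set \(\Omega:=\operatorname{int}\Delta\setminus(K\cup V)\). Write
\(T_j=\{z\in\Delta:c_0\le\lambda(z)\le c_1\}\), where \(\lambda\) is affine and
\(\lambda(x)=0<c_0\).

Cut \(S\) into short closed segments. Keep those on which \(\lambda<c_0\). On
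each other segment \(\sigma\) we may assume \(\lambda\ge c_0/2\). Choose a
number \(c_\sigma\) close to the values of \(\lambda\) on \(\sigma\), and
replace \(\sigma\) by its image \(\sigma'\) under the central projection
\[
 z\longmapsto x+\frac{c_\sigma}{\lambda(z)}(z-x).
\]
The segment \(\sigma'\) lies in the level \(\lambda=c_\sigma\) and meets the
same rays from \(x\) as \(\sigma\). Choose the \(c_\sigma\) distinct from one
another and from \(c_0,c_1\). For a fine enough subdivision, all factors
\(c_\sigma/\lambda(z)\) are so close to one that the new segments stay in
\(\Omega\). They form, with the kept segments, a screen \(S'\) that misses
\(V\).

We claim that each \(z\in K\cap T_j\) has a neighborhood in \(T_j\) that is a
slab and misses \(S'\). If \(\lambda(z)\) is none of the \(c_\sigma\), a thin
parallel subslab of \(T_j\) will do.

Otherwise \(\lambda(z)=c_\sigma\in(c_0,c_1)\) for exactly one \(\sigma\). Since
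\(z\in K\), we have \(z\notin\sigma'\). Choose an affine function \(\mu\) with
\(\mu(z)=0\) and \(\mu>0\) on \(\sigma'\). For \(\theta>0\), the hyperplane
\[
 \lambda-c_\sigma+\theta\mu=0
\]
contains \(z\) and misses \(\sigma'\). On the rest of \(S'\), the function
\(\lambda-c_\sigma\) is bounded away from zero. For small \(\theta\) the
hyperplane therefore misses \(S'\), and it meets \(\Delta\) only where
\(c_0<\lambda<c_1\). A thin slab around it, perturbed to be rational, proves the
claim.

Finitely many of these slabs cover the compact set \(K\cap T_j\). Add them to
\(V\) and replace \(S\) by \(S'\). The final screen misses \(K\cup V\), as
required.
\end{proof}

Equations will be enforced by small forbidden simplices. The next lemma shows
that slabs can cover everything else.

\begin{lemma}[Small obstacles]\label{lem:obstacles}
Let \(q_0,\ldots,q_s\) be distinct rational points of \(\Delta\). Let
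\(\Theta_0,\ldots,\Theta_s\) be open rational simplices in the space of
directions of \(\Aff\), with no facet parallel to any \(q_i-q_j\), \(i\ne j\).
For all sufficiently small rational \(\eta>0\), the sets
\(Z_i:=q_i+\eta\Theta_i\) have pairwise disjoint closures, and
\(\Delta\setminus\bigcup_iZ_i\) is a finite union of slabs.
\end{lemma}

\begin{proof}
Write \(\Theta_i=\{u:\mu(u)<c_\mu\text{ for all }\mu\in\mathcal M_i\}\), with
one rational form for each facet. Choose a rational \(\delta>0\) with
\(|\mu(q_j-q_i)|>2\delta\) whenever \(\mu\in\mathcal M_i\) and \(j\ne i\). The
set \(N_i:=\{z:\mu(z-q_i)<\delta\text{ for all }\mu\in\mathcal M_i\}\) is an
open neighborhood of \(q_i\). The slabs
\[
 \{z\in\Delta:\eta c_\mu\le\mu(z-q_i)\le\delta\}\qquad(\mu\in\mathcal M_i)
\]
cover \((\Delta\cap N_i)\setminus Z_i\) and miss \(Z_i\). For small \(\eta\)
they miss the other \(Z_j\) as well.

Each point of the compact set \(\Delta\setminus\bigcup_iN_i\) has a neighborhood
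in \(\Delta\) that is a slab containing no \(q_j\). Take a finite subcover. It
does not depend on \(\eta\), so it misses every \(Z_j\) when \(\eta\) is small.
Disjointness of the closures is immediate for small \(\eta\).
\end{proof}

\begin{proposition}[The enclosing set]\label{prop:enclose}
Let \(Z_0,\ldots,Z_s\) satisfy the conclusion of Lemma~\ref{lem:obstacles}, with
\(\cl Z_0\subseteq U\), and let \(x\in Z_0\) be rational. For each
\((a,b)\in A\times B\), let \(J_{ab}\subseteq[\frac12,2]\) be a nonempty closed
interval, and let \(I_{ab}\supseteq J_{ab}\) be an open interval. Assume that
all endpoints are positive rationals and that \(J_{a_*b_*}=[\frac12,2]\). One
can compute a polyhedral set \(P\) such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \(P\) contains \(x\) and misses \(Z_1,\ldots,Z_s\);
\item if \(y\) lies on an edge of \(\Delta\) and \(\overline{xy}\subseteq P\),
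then \(y=[a+tb]\) for some \(a\in A\), \(b\in B\), and \(t\in I_{ab}\);
\item if some rate table \(r\) has all \(r_{ab}\in J_{ab}\), and \(K(r)\) misses
\(Z_1,\ldots,Z_s\), then \(\Com(P)\) is context-free.
\end{enumerate}
\end{proposition}

\begin{proof}
Let \(K\) be the convex hull of all \([a+tb]\) with \(t\in J_{ab}\). By
Proposition~\ref{prop:pda}, \(U\subseteq K\). Let \(F\) be the union of the
edges of \(\Delta\), with the points \([a+tb]\), \(t\in I_{ab}\), removed. An
edge is a face of \(\Delta\), so \(K\) meets it in the convex hull of the
generating points that lie on it. Hence \(F\cap K=\emptyset\).

Apply Lemma~\ref{lem:screen} to slabs whose union is
\(\Delta\setminus\bigcup_{i\ge0}Z_i\), and put
\[
 P:=\cl Z_0\cup V .
\]
This is effective by Remark~\ref{rem:effective}. Part~(i) is immediate, and
part~(ii) holds because \(P\subseteq K\cup V\).

Under the assumption of~(iii), each point of \(K(r)\) lies in \(K\) and belongs
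to \(Z_0\) or to one of the original slabs. Hence \(K(r)\subseteq P\).
Proposition~\ref{prop:pda} gives \(\Com(P)=L(r)\cup\Com(V)\), which is
context-free by Lemma~\ref{lem:slab}.
\end{proof}

\section{Soundness and Completeness of the Reduction}

\subsection{Polynomial equations as conditions on rates}

Let \(A=\{a_*,a_0,\ldots,a_n\}\) and \(B=\{b_*,b_0,\ldots,b_m\}\). A \emph{cell}
is a pair \((i,j)\) of numerical indices. Write \(r_{ij}\) for the rate of
\((a_i,b_j)\), and put
\[
 v_{ij}:=r_{ij}-1,\qquad u_{ij}:=1/r_{ij}-1 .
\]

\begin{definition}[Column and row inequalities]
A \emph{column inequality} has the form \(\chi\sum_i\alpha_iv_{ij}\le0\). Here
\(j\) is fixed, \(\chi=\pm1\), and the \(\alpha_i\) are nonnegative rationals
with sum one. Its \emph{center} is \([\sum_i\alpha_ia_i+b_j]\). Symmetrically, a
\emph{row inequality} \(\chi\sum_j\beta_ju_{ij}\le0\) has center
\([a_i+\sum_j\beta_jb_j]\).
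\end{definition}

\begin{lemma}[Arithmetic normal form]\label{lem:arith}
From an integer polynomial \(p\) one can compute \(n,m\ge1\), an integer
\(C\ge1\), and a finite set \(\mathcal I\) of column and row inequalities with
distinct centers, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item if positive rationals \(r_{ij}\) satisfy \(\mathcal I\) and
\(r_{11}\ne1\), then \(p\) has a rational zero;
\item if \(p\) has a rational zero, then for every rational
\(0<s\le1/(2C)\) there are rationals \(r_{ij}\) satisfying \(\mathcal I\), with
\(r_{11}=1+s\) and all \(|r_{ij}-1|\le Cs\).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: homogeneous quadratic equations.}
By naming intermediate values, replace \(p=0\) by equations of degree at most
two in variables \(Y_1,\ldots,Y_k\). Make them homogeneous of degree two with a
new variable \(Y_0\), and add
\[
 X^2-2W^2=Y_0^2,\qquad X^2=Y_1^2+\cdots+Y_k^2+S_1^2+\cdots+S_4^2 .
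\]
A rational solution with \(X\ne0\) has \(Y_0\ne0\), because \(\sqrt2\) is
irrational. It therefore gives a rational zero of \(p\).

Conversely, start from a rational zero and put \(Y_0=1\). Pell's equation has
solutions with \(X\) arbitrarily large, and every nonnegative rational is a sum
of four rational squares. So the system has a solution with \(X>0\). All its
coordinates have absolute value at most \(X\), and we may rescale it to any
rational \(X=s>0\).

\emph{Step 2: linear equations and inversions.}
Put \(\iota(\xi):=-\xi/(1+4\xi)\). The relation \(\xi'=\iota(\xi)\) is
equivalent to
\begin{equation}\label{eq:inv}
 (1+4\xi)(1+4\xi')=1 .
\end{equation}
Direct calculation gives
\[
 \frac{\iota(\xi)+\iota(-\xi)}2=\frac{4\xi^2}{1-16\xi^2},
 \qquad
 \iota\Bigl(\frac{4\xi^2}{1-16\xi^2}\Bigr)=-4\xi^2 .
\]
A rational quadratic form is a rational combination of squares of linear forms.
It can thus be evaluated using linear combinations and \(\iota\).

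Name all inputs and intermediate values \(\xi_1,\ldots,\xi_n\), with
\(\xi_1=X\). The system becomes a list of nontrivial homogeneous linear
equations and of equations \eqref{eq:inv} between distinct variables. After
adding variables for negatives, we may assume that all linear equations have
nonnegative coefficients.

\emph{Step 3: columns and rows.}
Put \(v_{i1}=\xi_i\). The linear equations then lie in column one. Number the
equations \eqref{eq:inv} from \(2\) to \(m\). If equation \(j\) relates
\(\xi_i\) and \(\xi_k\), replace it by
\[
 u_{i1}+u_{ij}=0,\qquad u_{k1}+u_{kj}=0,\qquad v_{ij}+v_{kj}=0 .
\]
The first two equations say that \(v_{ij}=-\xi_i/(1+2\xi_i)\) and
\(v_{kj}=-\xi_k/(1+2\xi_k)\). The third then says that
\(\xi_i+\xi_k+4\xi_i\xi_k=0\), which is \eqref{eq:inv}.

\emph{Step 4: distinct centers.}
Replace each equation \(\phi=0\) in column \(j\) by
\[
 \phi\ge0,\qquad v_{0j}\ge0,\qquad \phi+v_{0j}\le0 .
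\]
Together these say that \(\phi=v_{0j}=0\). Treat an equation in row \(i\) in the
same way, using \(u_{i0}\). Normalize the coefficients and discard duplicates.

The direction of a column inequality is determined by the variables occurring
in it. Hence distinct column inequalities have distinct centers, and the same
holds for rows. A row inequality and a column inequality could share a center
only if each involved a single cell, the same for both. But single-cell row
inequalities lie in column zero, where there is no column inequality.

Reading the steps backwards gives~(i). For~(ii), start from the solution of
Step~1 with \(X=s\), and give all unused cells rate one. Both \(\iota(\xi)\) and
\(\xi/(1+2\xi)\) have absolute value at most \(2|\xi|\) when
\(|\xi|\le\frac18\). Every value is obtained by a fixed sequence of these maps
and linear combinations, which gives a computable \(C\).
\end{proof}

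\begin{lemma}[An obstacle for each inequality]\label{lem:gadget}
Given a column or row inequality with center \(q\), and finitely many nonzero
rational directions, one can compute an open rational simplex \(\Theta\) with no
facet parallel to these directions, such that for every \(0<\eta\le1\):
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item if a rate table \(r\) satisfies the inequality, then \(K(r)\) misses
\(q+\eta\Theta\);
\item if numbers \(r_{ij}\) with \(|r_{ij}-1|<\eta/2\) violate it, then the
convex hull of the points \([a_i+r_{ij}b_j]\) meets \(q+\eta\Theta\).
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis of~(ii) gives \(|u_{ij}|,|v_{ij}|<\eta\), and we use only these
bounds. Exchanging \(A\) with \(B\) and inverting the rates therefore reduces
the row case to the column case.

Consider \(\chi\sum_i\alpha_iv_{ij}\le0\), and put
\(\alpha:=\sum_i\alpha_ia_i\). Write \(z_A\) and \(z_B\) for the sums of the
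coordinates of \(z\) over \(A\) and \(B\). Define
\[
 D(z):=\sum_{a\in A}|z_a-\alpha_az_A|+\sum_{b\in B\setminus\{b_j\}}|z_b|,
 \qquad
 N:=\{z\in\Aff:\chi(z_B-z_A)>3D(z)\}.
\]
The function \(D\) is a seminorm that vanishes on \(\alpha\) and \(b_j\), and
\(q_A=q_B\). Hence \(N-q\) is an open convex cone containing
\(d:=\chi(b_j-\alpha)\).

Inside this cone, take a small rational simplex of codimension one that is
transverse to \(d\) and has \(2d\) in its relative interior. Perturb its
vertices to generic rational points, and let \(\Theta\) be the interior of their
convex hull with \(0\). Then no facet is parallel to a given direction,
\(q+\eta\Theta\subseteq N\), and \(\theta d\in\Theta\) for \(0<\theta\le1\).

For~(i), write \(z\in K(r)\) as \(\sum_{a,b}y_{ab}(a+r_{ab}b)\), with
\(y_{ab}\ge0\) and a suitable \(r_{a_*b_*}\in[\frac12,2]\). Put
\(v_{ab}:=r_{ab}-1\in[-\frac12,1]\). Then
\[
 z_B-z_A
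 =z_A\sum_a\alpha_av_{ab_j}
  +\sum_a(z_a-\alpha_az_A)v_{ab_j}
  +\sum_a\sum_{b\ne b_j}y_{ab}(v_{ab}-v_{ab_j}).
\]
The first term is nonpositive after multiplication by \(\chi\). Since
\(\sum_ay_{ab}\le2z_b\), the other two have total absolute value at most
\(3D(z)\). Thus \(z\notin N\).

For~(ii), put \(\tau:=\sum_i\alpha_iv_{ij}\), so that \(0<\chi\tau<\eta\). The
convex hull contains
\[
 \Bigl[\sum_i\alpha_i(a_i+r_{ij}b_j)\Bigr]
 =[\alpha+(1+\tau)b_j]=q+\frac{|\tau|}{2(2+\tau)}\,d ,
\]
and this point lies in \(q+\eta\Theta\).
\end{proof}

\subsection{Context-freeness}

\begin{theorem}[Context-freeness encodes rational points]\label{thm:main}
From an integer polynomial \(p\) one can compute polyhedral sets \(P\) and
\(P'\), over alphabets depending on \(p\), for which the following are
equivalent:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \(p\) has a rational zero;
\item \(\Com(P)\) is context-free;
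\item \(\Blk(P')\) is context-free.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.}
Apply Lemma~\ref{lem:arith}, and list all cells as
\((i_1,j_1),\ldots,(i_M,j_M)\). Take the ordered alphabet
\[
 c_{M+1},c_M,\ldots,c_1,\ d_1,\ldots,d_M,d_{M+1}.
\]
Define \(\pi(c_k):=a_{i_k}\) and \(\pi(d_k):=b_{j_k}\) for \(k\le M\), and put
\(\pi(c_{M+1}):=a_*\) and \(\pi(d_{M+1}):=b_*\). Extend \(\pi\) to words and to
vectors. Let \(t^*\) have coordinate \(25M\) at \(c_{M+1}\) and \(d_{M+1}\), and
coordinate one elsewhere. Since \(25/52>0.48\), the point \(x:=[\pi t^*]\) is
interior to \(U\).

Let \(q_0:=x\), and let the other \(q_i\) be the centers of the inequalities.
The centers lie on the boundary of \(\Delta\), so all these points are distinct.
Choose \(\Theta_i\) for \(i\ge1\) by Lemma~\ref{lem:gadget}, and choose
\(\Theta_0\) to contain \(0\), with no facet parallel to a difference of two of
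the points. Lemma~\ref{lem:obstacles} gives \(\eta\le1\) and sets
\(Z_i=q_i+\eta\Theta_i\) with \(\cl Z_0\subseteq U\).

Choose a rational \(\gamma\) with \(0<\gamma<\min\{\eta/2,1/M\}\), and put
\(s:=\gamma/(2C)\). Use the intervals
\[
\begin{array}{lll}
 \text{pair} & J & I\\ \hline
 (a_*,b_*) & [\tfrac12,2] & (\tfrac13,3)\\
 (a_1,b_1) & \{1+s\} & (1,1+\gamma)\\
 \text{all others} & [1-\gamma/2,1+\gamma/2] & (1-\gamma,1+\gamma).
\end{array}
\]
Let \(P\) be given by Proposition~\ref{prop:enclose}. Let \(P'\) be the set of
points of the simplex over the new alphabet that \(\pi\) maps into \(P\).

\emph{(a) implies (b).}
Take the rates of Lemma~\ref{lem:arith}(ii), and give rate one to the pairs with
exactly one starred letter. Every rate lies in its interval \(J\), and \(K(r)\)
misses the obstacles by Lemma~\ref{lem:gadget}(i). Apply
Proposition~\ref{prop:enclose}(iii).

\emph{(b) implies (c).}
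The language \(\Blk(P')\) is the intersection of \(\pi^{-1}(\Com(P))\) with a
regular language.

\emph{(c) implies (a).}
By Theorem~\ref{thm:GS}, some linear subset of \(\widehat{P'}\) with a
stratified set \(G\) of periods contains infinitely many multiples of \(t^*\).
Let \(Q\) be the real convex cone generated by \(G\). Both \(Q\) and
\(\widehat{P'}\) are closed and invariant under positive scaling. Rescaling and
taking limits therefore gives \(t^*\in Q\subseteq\widehat{P'}\). Write
\(t^*=\sum_g\lambda_gg\), keeping only nonzero periods with \(\lambda_g>0\).

For such a period \(g\), the point \([\pi g]\) lies on an edge of \(\Delta\).
The segment joining it to \(x\) lies in \(\pi Q\cap\Delta\subseteq P\). By
Proposition~\ref{prop:enclose}(ii), \(g\) is a multiple of \(c_k+t\,d_l\), where
\(t\) is a rational number in the interval \(I\) of \((\pi c_k,\pi d_l)\). Call
\((k,l)\) a \emph{link}. Stratification says that there are no links \((k,l)\)
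and \((k',l')\) with \(k<k'\) and \(l>l'\).

We claim that \((k,k)\) is a link for every \(k\le M\). Suppose it is not. As
\(t^*\) is positive, there are links \((k',k)\) and \((k,l')\), and
stratification forces \(k'<k<l'\) or \(l'<k<k'\).

In the first case, every link \((i,j)\) with \(j\le k\) has \(i<k\). Indeed,
\(i>k\) would conflict with \((k,l')\), while \(i=k\) would force \(j<k\) and
conflict with \((k',k)\). Compare the coordinates of \(t^*\) at
\(d_1,\ldots,d_k\) with those at \(c_1,\ldots,c_{k-1}\). The links involved have
rates below \(1+\gamma\), so \(k\le(1+\gamma)(k-1)\). The second case gives
\((1-\gamma)k\le k-1\) in the same way. Both inequalities contradict
\(\gamma M<1\), which proves the claim.

Every cell \((i,j)\) therefore has a rational rate \(r_{ij}\) in its interval
\(I\) such that \(a_i+r_{ij}b_j\in\pi Q\). The convex hull of the points
\([a_i+r_{ij}b_j]\) lies in \(P\), so it misses the obstacles. By
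Lemma~\ref{lem:gadget}(ii), these rates satisfy \(\mathcal I\). Since
\(r_{11}>1\), Lemma~\ref{lem:arith}(i) gives~(a).
\end{proof}

\begin{corollary}[Two classical problems]\label{cor:classical}
There is a computable many-one reduction from \(\HQ\) to each of the following
problems, where the dimension and the alphabet are part of the input:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item whether a semilinear set is a finite union of linear sets with stratified
sets of periods;
\item whether the commutative closure \(\Psi^{-1}(\Psi(R))\) of a regular
language \(R\) is context-free.
\end{enumerate}
\end{corollary}

\begin{proof}
The integer points of \(\widehat P\) and of \(\widehat{P'}\) are Presburger
definable, hence effectively semilinear \cite{GS}. Every semilinear set is
effectively of the form \(\Psi(R)\) with \(R\) regular. Now use
Theorems~\ref{thm:GS} and~\ref{thm:main}.
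\end{proof}

\subsection{Arbitrary fan-out bounds}

To pass to fan-out \(f\), we keep \(f-1\) components busy recording the length
of the word. We use two interleaved copies, so that no derivation can save a
component on both.

For \(L\subseteq\Gamma^*\), let \(L'\) be a copy of \(L\) over a disjoint
alphabet. With new letters \(e_i,g_i\), define
\[
 L^{[f]}:=\bigl\{\,w\,w'\,e_2^{|w|}g_2^{|w'|}\cdots e_f^{|w|}g_f^{|w'|}
   :w\in L,\ w'\in L'\,\bigr\}.
\]

\begin{lemma}[Padding]\label{lem:pad}
For every \(f\ge1\), the language \(L^{[f]}\) is an \(f\)-MCFL if and only if
\(L\) is context-free.
\end{lemma}

\begin{proof}
Given a context-free grammar for \(L\), add \(f-1\) components to each
nonterminal, so that it derives \((u,e_2^{|u|},\ldots,e_f^{|u|})\) in place of
\(u\). Do the same for \(L'\), and interleave the two tuples by a start rule.

Conversely, assume \(L\ne\emptyset\). Take a grammar of fan-out at most \(f\)
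for \(L^{[f]}\), with useful nonterminals and no deletion. A word of
\(L^{[f]}\) consists of \(2f\) \emph{zones}, which belong alternately to a first
and a second \emph{track}. Fix for each nonterminal a sentence context that
accepts all its tuples. These contexts give a constant \(C\) such that, at every
node of a derivation tree, the numbers of positions it covers in two zones of
the same track differ by at most \(C\).

\emph{One track is derived in a single component.}
A node is \emph{small} for the first track if it covers at most \(C\) positions
of \(w\). It is \emph{large} if it misses at most \(C\) positions of \(w\), and
\emph{medium} if it is neither small nor large. The tree is \emph{good} for the
first track if every medium node has only one component meeting \(w\). Define
the same notions for the second track using \(w'\).

A node that is medium for the first track meets all \(f\) zones of that track.
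If two of its components meet \(w\), then some component meets two of these
zones. That component contains an entire zone of the second track, so the node
is large for the second track.

Hence a tree that is good for neither track has a node that is medium for the
first track and large for the second. It also has a node with the roles
reversed. These two nodes share a position of \(w\), so one is an ancestor of
the other. The ancestor is large for both tracks, a contradiction.

Every tree is thus good for some track. If some \(w\in L\) never occurs in a
tree that is good for the first track, then every \(w'\in L'\) occurs in a tree
that is good for the second. The rest of the argument is the same for either
track, so assume that every \(w\in L\) occurs in a tree that is good for the
first.

\emph{Extracting a context-free grammar.}
Erase all terminals outside \(\Gamma\); the resulting MCFG generates \(L\).
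Introduce context-free nonterminals \((X,i)\) and a start symbol \(S\). An
\emph{argument} for \(X\) is a tuple of one of two kinds: a tuple of total
length at most \(C\) derived from \(X\), or a tuple with the symbol \((X,i)\) in
place \(i\) and the empty word elsewhere. For each rule
\(X\to\rho(Y_1,\ldots,Y_k)\) and each choice of arguments for the \(Y_j\), let
\(\vec\beta\) be the tuple obtained by applying \(\rho\). Add the following
productions:
\begin{itemize}[leftmargin=*]
\item \((X,i)\to\beta_i\), if the other components of \(\vec\beta\) are empty;
\item \(S\to E[\vec\beta]\), for each sentence context \(E\) with at most \(C\)
terminals that maps every tuple derived from \(X\) into \(L\).
\end{itemize}
There are finitely many productions. By induction, if \((X,i)\) derives \(u\),
then \(X\) derives the tuple with \(u\) in place \(i\) and empty words
elsewhere. So \(S\) derives only words of \(L\).

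If \(w\in L\) and \(|w|>2C\), choose a good tree and a lowest large node in it.
All proper descendants of this node are small or medium. Productions of the
first kind simulate the medium descendants, and a production of the second kind
simulates the node together with its context. Thus \(S\) derives \(w\). Adding
the finitely many shorter words completes the grammar.
\end{proof}

\begin{theorem}[Hardness at every fan-out]\label{thm:allf}
For each fixed \(f\ge1\), there is a computable many-one reduction from \(\HQ\)
to the problem of deciding whether the block language of a given polyhedral set
is an \(f\)-MCFL.
\end{theorem}

\begin{proof}
If \(L=\Blk(P')\), then \(L^{[f]}\) is the block language of a polyhedral set
computable from \(P'\). Combine Theorem~\ref{thm:main} with
Lemma~\ref{lem:pad}.
\end{proof}

\section{A Commutative Language beyond One Counter}

A counter can realize only rates of the form \(r_{ab}=\alpha_a\beta_b\). We now
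force a table that does not have this form. No obstacles are needed, and four
letters suffice.

\begin{theorem}[Separation from one-counter languages]\label{thm:counter}
There is a polyhedral set \(P\) over four letters such that \(\Com(P)\) is
context-free but is accepted by no one-counter automaton.
\end{theorem}

\begin{proof}
Let \(A=\{a_*,a\}\) and \(B=\{b_*,b\}\), with \(r_{ab}=2\) and
\(r_{a_*b}=r_{ab_*}=\frac12\). Put \(w_n:=a_*^{25n}a^nb^nb_*^{25n}\) and
\(x:=[\Psi(w_1)]\). Apply Proposition~\ref{prop:enclose} with only a small
simplex \(Z_0\) around \(x\). For the three pairs above let \(J\) consist of the
given rate, and for all four pairs let \(I\) be the open \(0.1\)-neighborhood of
\(J\). Then \(\Com(P)\) is context-free and contains every \(w_n\).

Suppose that a one-counter automaton with \(N\) states accepts \(\Com(P)\), and
put \(C:=N(N^2+1)\). A \emph{pump for \(n\)} is a nonzero \(y\in\N^\Sigma\), with
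at most two nonzero coordinates and coordinate sum at most \(2N^2C\), such that
\(\Psi(w_n)+ky\in\widehat P\) for all \(k\in\N\). If \(y\) is a pump for
infinitely many \(n\), then dividing by \(n\) and taking limits shows that the
segment from \(x\) to \([y]\) lies in \(P\). There are finitely many candidates
for \(y\). So, for large \(n\), Proposition~\ref{prop:enclose}(ii) gives
\begin{equation}\label{eq:pump}
 \text{every pump for \(n\) is a multiple of \(a'+tb'\), with }
 a'\in A,\ b'\in B,\ t\in I_{a'b'} .
\end{equation}
Fix such an \(n\), large also in terms of \(N\), and a shortest accepting run on
\(w_n\). Split the run into two halves just after the last \(A\)-letter.

\emph{The counter is almost monotone in each half.}
An \emph{arch} is a subrun that starts and ends at the same counter value and
never goes below it. Suppose that one half contains an arch with at least \(C\)
transitions, and take a shortest one. It is a concatenation of two shorter
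arches, or it is a shorter arch enclosed by an increment and a decrement. Hence
it has at most \(2C\) transitions.

If this arch rises by at most \(N^2\), it repeats a configuration. Otherwise fix
a peak. For each of the \(N^2+1\) levels just above the base, record the states
at its last visit up to the peak and its first visit from the peak on. Two
levels have the same pair of states. In either case, the arch contains a
nonempty portion, in one or two pieces, that can be deleted or repeated while
the run stays accepting. By minimality of the run, this portion reads a letter.
It gives a pump supported within \(A\) or within \(B\), contrary
to~\eqref{eq:pump}.

Let \(H\) be the counter value at the split; it is positive, since the first
half is not an arch. Cut the first half at its last visits to
\(0,1,\ldots,H\). The initial and final remainders are arches. Every other piece
is an increment followed by an arch, so it has at most \(C\) transitions, has
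effect \(+1\), and contains no zero test. Symmetrically, cutting the second half
at its first visits to \(H,\ldots,0\) gives short pieces of effect \(-1\). There
is no zero test between the first rising piece and the last falling piece.

\emph{The rates factor.}
Regard the pieces as edges in a graph on the \(N\) states. For \(a'\in A\), the
pieces inside the block of \(a'\) include more than \(N\) that read a letter.
One of these therefore lies on a closed walk, and hence on a simple cycle, of
pieces from that block. This cycle reads \(a'^{\,\ell(a')}\) and raises the
counter by \(d(a')\), where \(1\le\ell(a')\le NC\) and \(1\le d(a')\le N\).
Likewise, each \(b'\in B\) has a cycle that reads \(b'^{\,\ell(b')}\) and lowers
the counter by \(d(b')\), with the same bounds.

Insert \(k\,d(b')\) copies of the first cycle and \(k\,d(a')\) copies of the
second. This only raises the counter on a stretch without zero tests, so the run
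remains accepting. We obtain a pump with rate
\[
 t_{a'b'}=\frac{d(a')}{\ell(a')}\cdot\frac{\ell(b')}{d(b')} .
\]
Consequently \(t_{a_*b_*}t_{ab}=t_{a_*b}t_{ab_*}\). By~\eqref{eq:pump}, the left
side exceeds \(0.4\cdot1.9\) and the right side is below \(0.6^2\), a
contradiction.
\end{proof}

\section{Comparison with Earlier Work}\label{sec:comparison}

\subsection{Block languages and commutative languages}

Ibarra and Seki relate the problem of Ginsburg and Spanier to decision problems
for other machine models \cite{IS}. Leroux, Penelle, and Sutre show that it is
coNP-complete for integral polyhedra \cite{LPS}. Theorem~\ref{thm:main} concerns
the next case, finite unions of polyhedra, and uses neither congruence
conditions nor constant terms. At higher fan-out, Lehner and Lindorfer study
languages defined by comparisons between block lengths \cite{LL}.

Over two letters, every commutative semilinear language is context-free
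\cite{Latteux,Rigo}. Fliess conjectured that the context-freeness of a
commutative language can be tested on the orderings of its alphabet into blocks.
Beauquier, Blattner, and Latteux proved this when the set of count vectors
consists of finitely many translates of one finitely generated monoid
\cite{BBL}, and Kortelainen refuted it in general \cite{Kortelainen}. Our
reduction also uses a block pattern, in which letters are repeated. The
one-counter question belongs to the same line of work; see the surveys
\cite{ABBN,BB}. We know of no earlier counterexample, and of no earlier
Diophantine lower bound for either problem in Corollary~\ref{cor:classical}.

\subsection{Sources of the techniques}

Lemma~\ref{lem:screen} is a finite version of the Venetian blind construction of
geometric measure theory, as in Falconer's sets with prescribed projections
\cite{Falconer}. Encoding equations by incidences follows the tradition of
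Mn\"ev's universality theorem \cite{Mnev}. The reduction of multiplication to
addition and inversion on small ranges is modelled on Abrahamsen, Adamaszek, and
Miltzow \cite{AAM}. The passage to homogeneous equations through Pell's equation
is a standard device in the study of \(\HQ\); see \cite{Matiyasevich}. The
bounded imbalance of nonterminals used in Lemma~\ref{lem:pad} is also standard;
see, for example, \cite{Yuyama}. The pairing of levels in
Theorem~\ref{thm:counter} is the usual hill-cutting argument.

\section{Conclusion}

The fan-out of a counting language can depend on the existence of a rational
point on an algebraic variety. This happens for commutative languages at
fan-out one, and for block languages at every fan-out. Undecidability of
\(\HQ\) would transfer to all of these problems, including that of Ginsburg and
Spanier. The mechanism is that a stack can keep a separate exchange rate for
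each pair of letters. The same mechanism separates commutative context-free
languages from one-counter languages.

For polyhedral commutative languages, a finite observation excludes this
behavior, and the fan-out is a codimension. Substitutability thus serves a
second purpose in that setting: besides licensing merges, it makes the
learner's fan-out parameter computable from the counting conditions.

We have not proved a reduction in the opposite direction. We also leave open the
commutative decision problem at fan-out bounds of two or more, and the
one-counter question over three letters.

\end{document}
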